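# Query Optimization over Web Services in Subquartic Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query over several web services can be run as a pipeline whose speed is set by its most heavily loaded service. Srivastava, Munagala, Widom and Motwani showed that an optimal pipeline for $n$ services, with independent selectivities and arbitrary precedence constraints, can be found in $O(n^5)$ time. We solve the same problem exactly and deterministically in $O(n^{3.53})$ time, counting unit-cost operations on real numbers. A recent bound for rectangular matrix multiplication lowers this to $n^{3.5+o(1)}$. Faster static flow algorithms and parametric flow do not give a worst-case bound below $n^4$.

We also consider $m$ precedence constraints and selectivities whose logarithms are polynomially bounded. Here a plan within a factor $1+1/\mathrm{poly}(n)$ of optimal can be found in $n(n+m)^{1+o(1)}$ time. Under the Orthogonal Vectors hypothesis, this second bound cannot be improved by a polynomial factor on sparse precedence graphs.

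## 1. INTRODUCTION

When data lives behind web services, a query is answered by passing tuples from one service to the next, with all services working at once. A service may discard tuples or multiply them, and it may need attributes that only another service supplies. The optimizer must arrange the services so that the busiest one has as little work as possible.

EXAMPLE 1.1. *A travel site processes a list of cities. Service $WS_1$ returns 20 hotels per city. Services $WS_2$ and $WS_3$ test a hotel for availability and for rating, and pass fractions $0.2$ and $0.1$ of their input. A slow service $WS_4$ needs only the city.*

*Fed directly from the list, $WS_4$ handles one tuple per city. After $WS_1$ and $WS_2$ it would handle 4, and after $WS_1$ and $WS_3$ it would handle 2. After all three it handles $0.4$. So its best position changes only once both filters are in the plan.* □

The main theorem of Srivastava et al. [18, Theorem 5.4] is that a greedy algorithm finds an optimal plan in $O(n^5)$ time. In each of $n$ steps, that algorithm solves a network flow problem for every service that could be added. There are three obstacles to doing much better.

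1. The best position of a service changes as the plan grows, and the order of growth is not known in advance.
2. Selectivities can almost cancel. The fastest flow algorithms need small integers, and rounding does not preserve the optimal plan.
3. Flow algorithms handle such cancellation by sweeping once from large magnitudes to small ones. Here a service added late may have any magnitude, so all magnitudes must be kept up to date together.

Our main result is an exact algorithm with running time $n^{3+\mu+o(1)}$, where $\mu$ is a standard matrix multiplication constant (Section 3.2). One may take $\mu=0.529$ by [12], and $\mu=1/2$ by the recent preprint [21]. The algorithm keeps one small integer problem for each magnitude. Groups of services move from coarse problems to finer ones, and each group takes part in only $O(\log n)$ of them.

After reviewing earlier work and fixing the model, we proceed as follows.

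- We reduce plan selection to $n$ copies of an online closure problem (Section 4).
- We solve that problem for polynomially bounded integer weights. This gives nearly optimal plans in $n(n+m)^{1+o(1)}$ time when the logarithms of the selectivities are polynomially bounded (Section 5).
- We solve it for arbitrary real weights, which gives the main result, Theorem 6.8 (Section 6).
- We give conditional lower bounds (Section 7).

The results are asymptotic. They use heavy data structures, and we report no experiments.

## 2. RELATED WORK

### 2.1 Ordering Web Services

The model, the greedy rule and the use of logarithms and network flow are from [18]. The survey [9] lists $O(n^5)$ for this problem, and we know of no better published bound. Later work changes the model by adding communication costs or heterogeneous platforms [1, 20], or by letting different tuples follow different plans [7].

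### 2.2 Network Flow

Finding a closed set of minimum weight is a minimum cut problem [17]. For real weights, Dadush et al. [5] solve it in $n^{\omega+o(1)}$ time, where $\omega$ is the matrix multiplication exponent. Substituting this into [18] gives $n^{2+\omega+o(1)}$, which is $n^{4.25+o(1)}$ with $\omega\le 9/4$ [14].

Combining our Section 4 with the parametric flow algorithm of Gallo, Grigoriadis and Tarjan [8] gives $O(n^4)$, and also $O(n^2(n+m)\log n)$. We have not seen this stated, but regard it as the bound to beat. It remains the better exact bound when $m$ is well below $n^{1.5}$.

For polynomially bounded integers, one flow takes almost-linear time [4], or near-linear expected time [23]. Van den Brand et al. [3] use a dual barrier method to detect when deletions first make a flow target infeasible, and to maintain strongly connected components. Section 5 adapts their method and uses their data structure as a black box, as Li [13] also does. The bipartite unit-weight case of our online problem corresponds to matching under one-sided arrivals, studied in [2].

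Section 6 borrows the contraction of arcs with large flow from Tardos [19] and Orlin [15]. It borrows from [5, 16] the use of transitive closure to bypass nodes of negligible weight. Those algorithms are static. Our contribution is to run all scales together under online arrivals.

### 2.3 Reachability and Lower Bounds

Section 6.4 uses the lazy rebuilding technique of Demetrescu and Italiano [6] for dynamic transitive closure. The first reduction in Section 7 is in the spirit of the flow lower bounds of Krauthgamer and Trabelsi [10].

## 3. PRELIMINARIES

### 3.1 Plans and Their Cost

Let $V$ be a set of $n$ services. Service $x$ has a per-tuple cost $c_x>0$ and a selectivity $s_x>0$, which may exceed 1. The precedence constraints form a DAG $\mathcal G$ with $m$ edges. If $u\prec x$ is a constraint, we say that $x$ *requires* $u$. Let $M_x$ be the set of all proper ancestors of $x$ in $\mathcal G$. A set is *closed* if it contains everything that its members require.

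A *plan* is a DAG $\mathcal H$ on $V$ such that $M_x\subseteq P_x(\mathcal H)$ for all $x$, where $P_x(\mathcal H)$ is the set of proper ancestors of $x$ in $\mathcal H$. Each $P_x(\mathcal H)$ is closed.

DEFINITION 3.1 (OPTIMAL PLAN [18]). *The load of $x$ in $\mathcal H$ is $c_x\prod_{u\in P_x(\mathcal H)}s_u$. The cost of $\mathcal H$ is its largest load. A plan of minimum cost is optimal.* □

Put $w_x=\ln s_x$. For any vector $w$ we write $w(S)=\sum_{u\in S}w_u$. Then

$$\ln\mathrm{cost}(\mathcal H)=\max_x\big(\ln c_x+w(P_x(\mathcal H))\big).\tag{1}$$

### 3.2 Model of Computation and Tools

Like the linear program in [18], our algorithms start from the numbers $\ln c_x$ and $\ln s_x$. Arithmetic operations and comparisons on reals take unit time. We round only numbers of magnitude $n^{O(1)}$, which can be done by binary search.

Fix $\mu\in[1/2,1]$ such that an $n\times n^\mu$ matrix and an $n^\mu\times n$ matrix can be multiplied in $n^{1+2\mu+o(1)}$ operations. As usual, the $o(1)$ here allows any fixed positive loss in the exponent. The value $0.529$ is admissible [12]. Uznański [21], building on [14], shows that inner dimension $n^{1/2}$ needs only $n^{2+o(1)}$ operations, so $1/2$ is admissible too.

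We use two further results. Below, $\partial X$ is the set of edges with exactly one end in $X$.

FACT 3.2 ([4]). *A maximum flow in a network with $O(n)$ nodes, $m$ arcs and integer capacities at most $n^{O(1)}$ can be found deterministically in $(n+m)^{1+o(1)}$ time.*

FACT 3.3 ([3, Definition 5.2 and Theorem 5.4], restated in [13, Section 2.1]). *Consider an undirected graph on $O(n)$ vertices with capacities $q_e\in[n^{-O(1)},n^{O(1)}]$. Let $g$ be a vertex vector with sum zero and entries of magnitude $n^{O(1)}$, let $y$ be a vertex vector, and let $\lambda>0$. For some $1\le\alpha=n^{o(1)}$, a deterministic data structure maintains numbers $\gamma\le0<Q$ and an implicit vertex set $C$ with*

$$g(C)=\gamma,\qquad q(\partial C)\le Q,\qquad \frac{\gamma}{Q}\le\frac1\alpha\min_{X:\,\partial X\ne\emptyset}\frac{g(X)}{q(\partial X)}.$$

*In amortized $n^{o(1)}$ time it can insert or delete an edge, move an amount between two entries of $g$, read an entry of $y$, or perform Toggle$(\eta)$ for $0<\eta\le1/Q$.*

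*A toggle adds $\eta$ to $y$ on $C$. It returns a list containing every edge $e=uv$ for which $q_e(y_u-y_v)$ has changed by at least $\lambda$ since $e$ was inserted or last returned. In total, $t$ toggles return at most $tn^{o(1)}/\lambda$ edges.*

## 4. FROM PLANS TO CLOSED SETS

The algorithm of [18] looks for the best position of a service inside the partial plan. We first show that the edges of that plan can be ignored. Only the set of services placed so far matters.

Let $A\ne V$ be closed. Its *frontier* consists of the services $x\notin A$ with $M_x\subseteq A$. For such $x$, define

$$\mathcal F(x,A)=\{S\text{ closed}: M_x\subseteq S\subseteq A\},\qquad h(x,A)=\ln c_x+\min_{S\in\mathcal F(x,A)}w(S).\tag{2}$$

> **Algorithm BuildPlan**
> 1. Set $A_0\leftarrow\emptyset$, and repeat Lines 2–4 for $i=1,\dots,n$.
> 2. Choose $x_i$ in the frontier of $A_{i-1}$ to minimize $h(x_i,A_{i-1})$.
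> 3. Let $S_i$ be any lightest set in $\mathcal F(x_i,A_{i-1})$.
> 4. Add an edge from each member of $S_i$ to $x_i$, and set $A_i\leftarrow A_{i-1}\cup\{x_i\}$.

The first lemma follows the argument behind Lawler's rule for bottleneck scheduling [11].

LEMMA 4.1. *Every plan $\mathcal H$ has $\ln\mathrm{cost}(\mathcal H)\ge h(x_i,A_{i-1})$ for all $i$.*

PROOF. Let $x$ be the first service outside $A_{i-1}$ in a topological order of $\mathcal H$. Then $x$ is in the frontier of $A_{i-1}$, and $P_x(\mathcal H)\in\mathcal F(x,A_{i-1})$. By (1), $\ln\mathrm{cost}(\mathcal H)\ge h(x,A_{i-1})\ge h(x_i,A_{i-1})$. □

LEMMA 4.2. *BuildPlan returns an optimal plan.*

PROOF. The ancestor set of $x_i$ in the output is $P_i=S_i\cup\bigcup_{x_j\in S_i}P_j$. We show by induction that $P_i$ is a lightest set in $\mathcal F_i=\mathcal F(x_i,A_{i-1})$.

Let $S\supseteq S_i$ be a lightest set in $\mathcal F_i$, and let $x_j\in S_i$. Since $S$ is closed, it contains $M_{x_j}$. Hence $S\cap P_j\in\mathcal F_j$, and $w(S\cap P_j)\ge w(P_j)$. It follows that

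$$w(S\cup P_j)=w(S)+w(P_j)-w(S\cap P_j)\le w(S),$$

so $S\cup P_j$ is also a lightest set in $\mathcal F_i$. Adding the sets $P_j$ one at a time completes the induction.

The load of $x_i$ therefore has logarithm $h(x_i,A_{i-1})$, and Lemma 4.1 gives optimality. □

DEFINITION 4.3 (ONLINE CLOSURE). *At most $n$ elements arrive one at a time. Each has a weight and a list of earlier elements that it requires, and the lists have total length at most $m$. A closed set of arrived elements with minimum weight, possibly empty, is called optimal. The task is to maintain an optimal set and its weight.* □

THEOREM 4.4. *Suppose online closure can be solved in total time $T$ when the graph of requirements is known in advance but the arrival order is not. Then an optimal plan and its cost can be found in $O(n(T+n+m))$ time.*

PROOF. When $x$ enters the frontier, compute $M_x$ and start an instance on $\mathcal G$ with $M_x$ deleted. Feed it the placed services outside $M_x$ in order of placement, and continue until $x$ itself is placed. If $Z$ is the optimal set of this instance, then $M_x\cup Z$ is a lightest set in $\mathcal F(x,A)$ for the current $A$. There are $n$ instances, and the remaining work is $O(n+m)$ per service. □

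## 5. BOUNDED PRECISION

In this section the weights in Definition 4.3 are integers of magnitude $n^{O(1)}$. The graph need not be known in advance.

### 5.1 A Barrier Function

Replace each weight $w_v$ by $(n+1)w_v-1$, and let $W\ge1$ bound the new magnitudes. No nonempty set now has weight zero. In a family closed under union and intersection, the union of two lightest sets is again lightest, so the lightest set is now unique. In particular the optimal set is unique, and it is the largest optimal set for the original weights.

Let $Z$ be the current optimal set. For any set $S$ that is closed at a later time, $w(S\cup Z)=w(S)+w(Z)-w(S\cap Z)\le w(S)$. So $Z$ only grows. We delete $Z$ from the graph and call the other arrived elements *live*. Between arrivals,

$$w(X)\ge1\quad\text{for every nonempty closed set $X$ of live elements.}\tag{3}$$

When $v$ arrives, let $X_v$ be the lightest closed set of live elements that contains $v$. The new optimal set is $Z\cup X_v$ if $w(X_v)<0$, and $Z$ otherwise.

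We reserve $n$ vertices. A vertex not holding a live element is *idle*, and is treated as an isolated live element of weight 1. This affects neither (3) nor $X_v$. There is an arc $(u',u)$ whenever $u'$ requires $u$, and an arc $(\rho,u)$ from an extra root $\rho$ to every vertex. At most $N=n+m$ arcs are present at any time.

Each vertex has a *working weight* $b_u$, equal to $w_u$ except while the arrival of $u$ is being processed. Put $b_\rho=-\sum_{u\ne\rho}b_u$. We maintain a vector $y$ such that each arc $e=(u',u)$ has positive *slack* $\sigma_e=y_u-y_{u'}$. Define

$$\tau=\frac1{2nW},\qquad \phi(z)=\frac\tau z-\ln z,\qquad \psi(z)=-\phi'(z)=\frac1z+\frac\tau{z^2},$$

$$\Psi=\sum_u b_uy_u+\sum_e\phi(\sigma_e).$$

Since $\Psi$ depends only on differences of $y$, we read all values relative to $y_\rho=0$. For $t\ge0$, the set $L_t=\{u:y_u>t\}$ is closed, and

$$\sum_u b_uy_u=\int_0^\infty b(L_t)\,dt.\tag{4}$$

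### 5.2 The Algorithm

We keep the underlying undirected graph in the structure of Fact 3.3, with $\lambda=1/(48\alpha)$. Arc $e$ has capacity $q_e=\psi(\bar\sigma_e)$, where $\bar\sigma_e$ is its last recorded slack, and

$$g_u=b_u-\sum_{e\text{ into }u}q_e+\sum_{e\text{ out of }u}q_e.$$

To *refresh* an arc is to record its current slack, reinsert it and correct $g$. An assignment to $y_u$ is made by storing an offset and refreshing the arcs at $u$.

Procedure *Center* repeats the following while $\gamma/Q\le-1/(4\alpha)$: perform Toggle$(\lambda/Q)$ and refresh the arcs returned. Initially all vertices are idle with $y_u=1$, and we call Center.

> **Algorithm Arrive$(v)$**
> 1. Place $v$ on an idle vertex. Set $y_v\leftarrow\tau/2$ and $b_v\leftarrow\max(w_v,1)$, add its arcs to live elements, and call Center.
> 2. While $b_v>w_v$ and $y_v\le7N$: set $b_v\leftarrow\max(w_v,\,b_v-1/(4y_v))$ and call Center.
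> 3. If $y_v\le7N$, stop.
> 4. Find the connected component $X$ of $v$ in $L_{3N}$ by graph search, ignoring directions.
> 5. Move $X$ to $Z$, make its vertices idle with $y_u=1$, and call Center.

### 5.3 Analysis

LEMMA 5.1. *Each toggle keeps all slacks positive and lowers $\Psi$ by at least $\lambda/(8\alpha)$. When Center returns, every nonempty closed set $X$ satisfies*

$$\tfrac12\sum_{e\in\partial X}\psi(\sigma_e)\le b(X)\le\tfrac32\sum_{e\in\partial X}\psi(\sigma_e).\tag{5}$$

PROOF. Before a toggle, $|\sigma_e-\bar\sigma_e|\le\lambda/q_e\le\lambda\bar\sigma_e$. An arc crossing $C$ has $q_e\le Q$, so the toggle moves its slack by at most another $\lambda\bar\sigma_e$. Throughout the move, the slack is therefore positive and $|\psi(\sigma_e)-q_e|\le6\lambda q_e$. The derivative of $\Psi$ along the move is at most $\gamma+6\lambda Q\le-Q/(8\alpha)$, and the move has length $\lambda/Q$.

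When Center returns, every cut has ratio greater than $-1/4$. Applying this to $X$ and its complement gives $|g(X)|\le q(\partial X)/4$. If $X$ is closed, every arc of $\partial X$ enters $X$, so $g(X)=b(X)-q(\partial X)$. Now (5) follows from $|\psi(\sigma_e)-q_e|\le q_e/8$. □

LEMMA 5.2. *When Center returns:*

*(a) $b(X)\ge1/(2y_u)$ for every closed $X$ and every $u\in X$;*

*(b) every slack is at least $\tau$;*

*(c) $\int_0^\infty b(L_t)\,dt\le3N$.*

PROOF. For (a), keep only the arc $(\rho,u)$ on the left of (5).

For (b), an arc $e=(u',u)$ enters the closed set $L_t$ with $t=y_{u'}$. Hence $1/\sigma_e\le2b(L_t)\le2nW$.

For (c), arc $e$ enters $L_t$ for an interval of $t$ of length $\sigma_e$. By (5) and (b), the integral is at most $\frac32\sum_e(1+\tau/\sigma_e)\le3N$. □

By (b), the arcs at $v$ have slack at least $\tau/2$ when they are set up in Line 1.

LEMMA 5.3. *Every nonempty closed set has $b(X)\ge\beta:=1/(28N)$ at all times, and Arrive updates $Z$ correctly.*

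PROOF. In Line 1 every such set has working weight at least 1, by (3). A decrement in Line 2 affects only sets containing $v$. By Lemma 5.2(a), it leaves them at least $1/(4y_v)\ge\beta$.

If the algorithm stops in Line 3, then $b_v=w_v$. So $w(X_v)>0$, and $Z$ should not change.

Suppose instead that $y_v>7N$. Every nonempty closed set other than $X_v$ has working weight at least 1. For sets avoiding $v$ this is (3). Sets containing $v$ exceed $b(X_v)>0$ by a positive integer. By Lemma 5.2(c), the values of $t$ with $L_t\notin\{\emptyset,X_v\}$ thus have total length at most $3N$. Consequently:

- $y_u\le3N$ for $u\notin X_v$;
- $y_u\ge y_v-3N>3N$ for $u\in X_v$;
- $(y_v-3N)\,b(X_v)\le3N$.

The first two statements give $X_v=L_{3N}$. The third gives $w(X_v)\le b(X_v)<1$, so the nonzero integer $w(X_v)$ is negative.

Finally, $X_v$ is connected, since a component avoiding $v$ would have positive weight and could be dropped. So Line 4 finds $X_v$, and Line 5 restores (3). □

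THEOREM 5.4. *For integer weights of magnitude $n^{O(1)}$, the largest optimal set in online closure only grows, and can be maintained deterministically in $(n+m)^{1+o(1)}$ total time.*

PROOF. Initially $\Psi=O(n)$. Only the changes made directly in Lines 1 and 5 can increase it.

Line 1 removes the positive terms $y_v+\phi(y_v)$ of an idle vertex. It adds $b_vy_v\le1$, and at most $\phi(\tau/2)=O(\log n)$ for each arc at $v$.

Line 5 removes $\sum_{u\in X}b_uy_u=\int_0^\infty b(L_t\cap X)\,dt\ge0$. At that moment $\max_u y_u\le3N/\beta$ by Lemmas 5.2(c) and 5.3. So removing the term of an arc raises $\Psi$ by $O(\log n)$. Each new idle vertex adds $O(1)$.

The increases total $O(N\log n)$, and so $\Psi\le O(N\log n)$ always. With $Y=\max(1,\max_u y_u)$, equation (4) and Lemma 5.3 give

$$\Psi\ge\beta(Y-1)-N\ln Y+\sum_e\tau/\sigma_e.$$

Hence $Y\le n^{O(1)}$, every slack is at least $n^{-O(1)}$, and $\Psi\ge-O(N\log n)$. By induction over the operations, the range conditions of Fact 3.3 always hold.

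The total decrease of $\Psi$ is therefore $O(N\log n)$. By Lemma 5.1 there are $Nn^{o(1)}$ toggles, and hence $Nn^{o(1)}$ refreshes. Each decrement in Line 2, except the last one of an arrival, lowers $\Psi$ by $1/4$. Line 4 scans only arcs that are then deleted. This gives the time bound.

If $m$ is unknown, we double a guess for $N$ and replay the arrivals whenever the guess is exceeded. □

THEOREM 5.5. *Suppose $|\ln s_x|\le n^{O(1)}$ for all $x$, and $n^{-O(1)}\le\varepsilon\le1$. Then a plan of cost at most $1+\varepsilon$ times the optimum can be found deterministically in $n(n+m)^{1+o(1)}$ time.*

PROOF. Round each $w_x$ down to a multiple of $\varepsilon/(4n)$. Theorems 4.4 and 5.4 solve the rounded instance exactly. Rounding changes the logarithm of each load by at most $\varepsilon/4$, so the plan is within $e^{\varepsilon/2}\le1+\varepsilon$ of optimal. □

## 6. ARBITRARY SELECTIVITIES

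We now solve online closure exactly for real weights, with the graph known in advance. A rounded instance cannot settle a near tie. It can, however, show that certain elements always occur together in optimal sets. We merge these elements, their weights largely cancel, and we examine the remainder at a finer scale.

### 6.1 Scales and Blocks

**Scales.** The algorithm creates positive numbers called *scales*, any two of which differ by a factor of at least 2. Let $\Sigma$ be the set of all scales ever created.

For $t>0$ we compute a scale $\langle t\rangle$ as follows. Let $a\le t<a'$ be the nearest existing scales, with $a=0$ or $a'=\infty$ if there is none. Put $t'=\min(t,a'/2)$. If $t'\ge2a$, create and return $t'$. Otherwise return $a$.

The result exceeds $t/4$, and no later scale can fit between it and $t$. Thus $\langle t\rangle$ is the largest member of $\Sigma$ not exceeding $t$. We put $\langle0\rangle=0$.

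**Rounding.** The *size* of a set $C$ is $\|C\|=w(C)/(n+1)$ if $w(C)\ge0$, and $\|C\|=-w(C)$ otherwise. The set is *visible* at scale $\delta$ if $\delta\le\|C\|$. Its rounded weight is

$$\tilde w_\delta(C)=\begin{cases}\lfloor w(C)/\delta\rfloor-n&\text{if $C$ is visible and }w(C)>0,\\ \lfloor w(C)/\delta\rfloor&\text{if $C$ is visible and }w(C)<0,\\ 0&\text{if $C$ is invisible.}\end{cases}$$

A visible set keeps its sign under rounding, and every set satisfies

$$|w(C)-\delta\tilde w_\delta(C)|\le(n+1)\delta.\tag{6}$$

For a family $Y$ of sets, $\tilde w_\delta(Y)$ denotes the sum over its members.

**Blocks.** We maintain a set $Z$ of *absorbed* elements, and a partition of the other arrived elements into *blocks*. Let $D$ be the graph with an arc from each element to each element that it requires. Whenever two blocks merge, we add to $D$ a pair of opposite arcs between them. So blocks are strongly connected in $D$. Reachability below always refers to $D$. No arc of $D$ will leave $Z$.

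Each block $C$ has a scale $\delta(C)$, which is 0 if $w(C)=0$. Its *height* $p(C)$ is the largest scale of a block reachable from $C$, including $C$ itself. An element has the height of its block, or height 0 if it is absorbed. A block is *ready* if $p(C)=\delta(C)>0$.

### 6.2 The Algorithm

Each scale $\delta$ has a *station*, which is an instance of Theorem 5.4. Ready blocks of scale $\delta$ are inserted there as single elements. An inserted block is a *resident* until it leaves the station or is absorbed.

An arriving element $v$ becomes a block $\{v\}$ with scale $\langle\|\{v\}\|\rangle$. A scale $\delta$ *needs a round* if some ready block of that scale is not a resident, or if a resident of its station has been absorbed since its last round. After each arrival we run rounds, in any order, until none is needed. Put $E=n(n+1)$.

> **Algorithm Round$(\delta)$**
> 1. Insert all ready blocks of scale $\delta$ that are not yet residents, positive ones first, with weights $\tilde w_\delta$. A positive block requires nothing. A negative block requires every positive block of scale $\delta$ that it reaches.
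> 2. If residents have been absorbed since the last round, insert a dummy that requires them. Its weight is $-1$ minus the total positive weight inserted so far.
> 3. Let the *batch* $B$ consist of the residents in the station's largest optimal set.
> 4. Find a maximum flow on $B$. A negative block $C$ can supply $|\tilde w_\delta(C)|$, a positive block $C$ can receive $\tilde w_\delta(C)$, and each requirement is an arc of unlimited capacity. Let $r(C)$ be the unused supply of $C$, which is 0 for positive blocks.
> 5. Merge blocks joined by an arc with flow greater than $E$.
> 6. For each $C\in B$ with $r(C)>E$, absorb everything now reachable from $C$.
> 7. The batch leaves the station. Each unabsorbed block $C$ that results from it, merged or not, gets scale $\langle\min(\|C\|,\delta/2)\rangle$.

The dummy forces the absorbed blocks into the station's optimal set. After Line 2, that set therefore contains every inserted element that is not a resident, and none of these requires a resident. So **$B$ is the largest closed set of residents of minimum rounded weight.** In particular, once $B$ has left, every nonempty closed set of residents has rounded weight at least 1.

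Consider the network in Line 4. A finite cut corresponds to a closed subset $X\subseteq B$, and its capacity is the total supply plus $\tilde w_\delta(X)$. This is smallest for $X=B$, so the flow fills every positive block. Hence every $Y\subseteq B$ satisfies

$$\tilde w_\delta(Y)=\mathrm{in}(Y)-\mathrm{out}(Y)-r(Y),\tag{7}$$

where $\mathrm{in}(Y)$ and $\mathrm{out}(Y)$ are the flows on the requirement arcs entering and leaving $Y$.

### 6.3 Analysis

We first check that the stations agree with the graph $D$.

LEMMA 6.1. *The following hold throughout.*

*(a) The height of an element never increases.*

*(b) A negative resident requires every positive block of its scale that it currently reaches.*

*(c) In a round at $\delta$, every block of scale $\delta$ reachable from $B$ belongs to $B$. After the round, the elements of $B$ have height less than $\delta$.*

PROOF. We use induction over arrivals and rounds. An arrival changes nothing that older elements can reach.

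Consider a round at $\delta$. By (a), all residents are still ready. A block of scale $\delta$ reached by a ready block of that scale is itself ready, so it is a resident after Line 1. This gives (b) for the new residents.

Suppose $C\in B$ reaches a block $C'$ of scale $\delta$. We may assume $C$ is negative, because a positive member of $B$ is required by a negative member (otherwise it could be dropped). If $C'$ is positive, then $C$ requires it by (b), so $C'\in B$. If $C'$ is negative, then $C$ also requires every resident that $C'$ requires. Adding $C'$ to $B$ would then keep it closed and lower its weight, so again $C'\in B$.

The new arcs of $D$ join elements of $B$. Thus an element reaches something new only if it already reached $B$, in which case its height was at least $\delta$. Whatever it newly reaches was reachable from $B$, and is now absorbed or has scale less than $\delta$. No element's scale increases. This proves (a) and the rest of (c).

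For (b), take a negative resident of scale $\delta'$ after the round. If $\delta'<\delta$, it does not reach $B$, so it reaches no new or rescaled block. If $\delta'\ge\delta$, every newly reached or rescaled block has scale less than $\delta'$. □

LEMMA 6.2. *Let $\delta\in\Sigma$ and $\delta(C)<\delta$. If $C$ received its current scale on arrival, or in a round at a scale greater than $\delta$, then $C$ is invisible at $\delta$. In particular, $C$ is invisible at $\delta$ whenever $\delta(C)<\delta\le p(C)$.*

PROOF. On arrival, $\delta>\langle\|C\|\rangle$ implies $\delta>\|C\|$. After a round at $\delta_0>\delta$, we have both $\delta>\min(\|C\|,\delta_0/2)$ and $\delta\le\delta_0/2$, so again $\delta>\|C\|$. For the last claim, Lemma 6.1 shows that a block rescaled in a round at $\delta_0$ has $p(C)<\delta_0$ from then on. □

The next lemma is the heart of the proof. It says that merging and absorbing remain valid whatever arrives later.

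LEMMA 6.3. *Let $S$ be any set that is optimal after the $j$th arrival. At all times before arrival $j+1$, the set $S$ contains $Z$ and splits no block.*

PROOF. While the claim holds, no arc of $D$ leaves $S$. For $\delta\in\Sigma$, let $U_\delta$ be the set of arrived elements of height less than $\delta$. This set is closed, contains $Z$, and only grows. We prove the claim by induction over arrivals and rounds, together with

$$w(U_\delta\setminus S)\le(n+1)\,\delta\,|U_\delta|\qquad\text{for all }\delta\in\Sigma.\tag{8}$$

An arriving element enters $U_\delta$ only if it is invisible at $\delta$. So (6) shows that an arrival preserves (8).

Now consider a round at $\delta$, just after Line 4. Let $Y$ consist of the blocks of $B$ outside $S$. No requirement arc enters $Y$, so (7) gives

$$\tilde w_\delta(Y)=-\mathrm{out}(Y)-r(Y)\le0.\tag{9}$$

Let $U'$ be $U_\delta$ together with everything reachable from $B$. By Lemmas 6.1(c) and 6.2, the set $U'\setminus U_\delta$ consists of $B$ and of blocks invisible at $\delta$. The set $S\cup U'$ is closed and uses only the first $j$ elements. Optimality of $S$, together with (6) and (8), now gives

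$$0\le w(U'\setminus S)\le(n+1)\delta|U'|+\delta\tilde w_\delta(Y)\le\delta\big(E+\tilde w_\delta(Y)\big).$$

By (9), $\mathrm{out}(Y)+r(Y)\le E$. So an arc with flow greater than $E$ has both ends in $S$ or both outside, and a block with $r(C)>E$ lies in $S$. Thus Lines 5 and 6 preserve the claim.

It remains to restore (8) for each $\delta'\in\Sigma$. The elements entering $U_{\delta'}$ in this round are of three kinds.

1. Absorbed elements lie in $S$ and contribute nothing.
2. An unabsorbed block outside the batch has scale less than $\delta'$ and previously had height at least $\delta'$. By Lemma 6.2 it is invisible at $\delta'$, so it contributes at most $(n+1)\delta'$.
3. Elements of the batch had height $\delta$, so they can enter only if $\delta'\le\delta$. If $\delta'<\delta$, the unabsorbed ones enter in blocks invisible at $\delta'$, again by Lemma 6.2. If $\delta'=\delta$, the whole batch enters, and by (6) and (9) it contributes at most $(n+1)\delta|Y|$.

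In each case (8) is preserved. □

LEMMA 6.4. *When no round is needed, $Z$ is optimal.*

PROOF. Let $S$ be optimal. By Lemma 6.3, $S\setminus Z$ is a union of blocks and no arc of $D$ leaves $S$. Group these blocks by height. Blocks of height 0 have weight 0.

Consider a nonempty group of height $\delta>0$. Its members reach a block of scale $\delta$, which belongs to the same group. The blocks of scale $\delta$ in the group are ready, so they form a nonempty closed set of residents. Their rounded weights sum to at least 1, and at least one of them is positive.

Rounding never increases the weight of a visible block, and it subtracts an extra $n$ from a positive one. So these blocks have true weight at least $(n+1)\delta$ in total. The other blocks of the group number fewer than $n$. They are invisible at $\delta$ by Lemma 6.2, so each has weight greater than $-\delta$.

Every such group thus has positive weight, and $w(S)\ge w(Z)$. Since $Z$ is closed, it is optimal. □

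LEMMA 6.5. *Every block satisfies $\delta(C)\le|w(C)|\le K\delta(C)$, for some fixed $K=O(n^4)$. There are $O(n\log n)$ insertions into stations and $O(n\log n)$ rounds in total. Each station receives at most $2n$ elements.*

PROOF. The lower bound holds because $\delta(C)\le\|C\|\le|w(C)|$. If $\delta(C)=\langle\|C\|\rangle$, then $|w(C)|\le4(n+1)\delta(C)$.

Otherwise $C$ came from a round at some $\delta$, and $\delta(C)=\langle\delta/2\rangle>\delta/8$. The block is the union of a family $Y\subseteq B$. Every arc entering or leaving $Y$ has flow at most $E$, and every member of $Y$ has unused supply at most $E$. By (6) and (7), $|w(C)|\le(n^2+n+1)E\delta=O(n^4)\,\delta(C)$.

The sets that ever occur as blocks form a laminar family, so there are fewer than $2n$ of them. If a set is inserted again, its scale has at least halved. By the bounds just proved, each set is inserted $O(\log n)$ times.

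Blocks inserted at one station are disjoint, since the scale of an element never increases. Each dummy can be charged to a different absorbed resident. Finally, every round inserts a block or a dummy. □

### 6.4 Maintaining Heights

It remains to answer reachability questions quickly. Searching $D$ in every round would cost about $n^3$ per instance on dense graphs, which is no better than [8].

LEMMA 6.6. *Consider a directed graph on $n$ vertices with nonnegative keys. After $n^{2+\mu+o(1)}$ preprocessing time, each of the following takes amortized $n^{1+\mu+o(1)}$ time, deterministically:*

- *inserting an arc or changing a key;*
- *listing the vertices reachable from a given vertex;*
- *computing, for every vertex $v$, the largest key $p(v)$ reachable from it.*

PROOF. Divide the updates into epochs of length $k=\lceil n^\mu\rceil$. At the start of an epoch we hold the reflexive transitive closure $R$ as a Boolean matrix. Write $R[v]$ for the set given by row $v$.

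Let $T$ be the set of vertices that have changed key or gained an arc during the epoch, so $|T|\le2k$. Let $J$ be the graph on $T$ formed by $R[T,T]$ and the new arcs. Reachability between members of $T$ is the same in $J$ as in the current graph.

*Reachable sets.* Search $J$ from $R[v]\cap T$. The answer is the union of $R[v]$ and the rows of the vertices found. This takes $O(nk)$ time.

*Largest keys.* Let $\ell(v)$ be the largest key in $R[v]\setminus T$, or 0 if this set is empty. Sort the vertices by key at the start of the epoch, and keep one pointer into this order for each $v$. Since $T$ only grows, maintaining all $\ell(v)$ costs $O(n^2)$ per epoch.

For $t\in T$, the value $p(t)$ is the maximum of $\max(\mathrm{key}(t'),\ell(t'))$ over all $t'$ reachable from $t$ in $J$. One pass over the strongly connected components of $J$ finds these values in $O(k^2)$ time. Then

$$p(v)=\max\Big(\ell(v),\ \max_{t\in R[v]\cap T}p(t)\Big)$$

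gives all the values in $O(nk)$ time.

*Rebuilding.* At the end of the epoch, compute the reflexive transitive closure $J^*$ of $J$, and replace $R$ by

$$R\ \vee\ R[\cdot,T]\;J^*\;R[T,\cdot].$$

This takes $O(nk^2)$ time plus one rectangular product, for a total of $n^{1+2\mu+o(1)}$. Dividing by $k$ gives the amortized bound. The initial closure is found by repeated squaring, with each square split into $O(n/k)$ rectangular products. □

THEOREM 6.7. *Online closure with arbitrary real weights, on a graph known in advance, can be solved deterministically in $n^{2+\mu+o(1)}$ total time.*

PROOF. Correctness and termination follow from Lemmas 6.4 and 6.5.

Let $n_\delta$ be the number of elements inserted at station $\delta$. By Lemma 6.5, their weights are polynomially bounded, there are $O(n\log n)$ nonempty stations, and $\sum_\delta n_\delta^2=O(n^2\log n)$. By Theorem 5.4 the stations take $\sum_\delta(n+n_\delta^2)^{1+o(1)}=n^{2+o(1)}$ time. The batches of one station are disjoint, so Fact 3.2 gives the same bound for all the flows.

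Keep $D$ in the structure of Lemma 6.6. One representative of each block has the block's scale as its key, and all other keys are 0. Elements that have not arrived cannot be reached from those that have.

There are $O(n)$ arc insertions and $O(n\log n)$ key changes. Lines 1 and 6 make $O(n\log n)$ reachability queries in total. After each arrival and each round, we recompute all heights and scan for a scale that needs a round. These $O(n\log n)$ operations take $n^{2+\mu+o(1)}$ time. □

THEOREM 6.8. *For $n$ web services with arbitrary positive costs, arbitrary positive independent selectivities and arbitrary precedence constraints, an optimal plan can be found deterministically in $n^{3+\mu+o(1)}$ time in the model of Section 3.2. This is $O(n^{3.53})$ by [12], and $n^{3.5+o(1)}$ by [21].*

PROOF. Combine Theorems 4.4 and 6.7. □

## 7. LOWER BOUNDS

The Orthogonal Vectors problem asks whether two sets $X,Y\subseteq\{0,1\}^d$ of size $k$ contain an orthogonal pair. The Orthogonal Vectors hypothesis says that no $\eta>0$ allows time $O(k^{2-\eta})$ for all $d=O(\log k)$. It follows from the Strong Exponential Time Hypothesis [24]. The reductions below stay within whichever machine model the assumed algorithm uses.

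THEOREM 7.1. *Suppose that for some $\eta\in(0,1/2)$, on inputs satisfying the assumption of Theorem 5.5, a plan within a factor $1+1/n$ of optimal can be found in $O((n(n+m))^{1-\eta})$ time. Then Orthogonal Vectors with $d=O(\log k)$ can be solved in $O(k^{2-\eta})$ time.*

PROOF. Create the following services, where $z(x)$ is the number of zeros in $x$.

| Service | Requires | Selectivity | Cost |
|---|---|---|---|
| coordinate $j$ | nothing | $4$ | $4^{-d-1}$ |
| $y\in Y$ | all $j$ with $y_j=1$ | $1-1/(2k)$ | $4^{-d-1}$ |
| $x\in X$ | all $j$ with $x_j=0$ | $4^{-d-1}$ | $4^{-z(x)}$ |

Here $n=2k+d$ and $m\le2kd$. In any plan, coordinates and members of $Y$ have load at most $1/4$.

Suppose $x$ and $y$ are orthogonal. Place $x$ after exactly $M_x\cup\{y\}$, which is closed. Its load is $1-1/(2k)$. Place the other members of $X$ after $x$ and all coordinates, so that their loads are at most $1/4$. The plan returned by the assumed algorithm then has cost at most $(1+1/n)(1-1/(2k))<1$.

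Conversely, take any plan, and let $x$ be the first member of $X$ in a topological order. Suppose $x$ has no orthogonal partner. If it has no ancestor in $Y$, its load is at least 1. Otherwise it also has an ancestor coordinate outside $M_x$, and its load is at least $4(1-1/(2k))^k\ge2$.

So it suffices to compute a plan, take its first member of $X$, and test that vector against $Y$ in $O(kd)$ time. □

THEOREM 7.2. *If the optimal cost can be computed in time $T(n)$ when all costs and selectivities are powers of two with exponents of magnitude at most $n$, then a triangle in a $k$-vertex graph can be detected in $T(3k)+O(k^2)$ time.*

PROOF. Create services $v_1,v_2,v_3$ for each vertex $v$. For each ordered adjacent pair $(u,v)$, impose $u_1\prec v_2$ and $u_2\prec v_3$. For each ordered nonadjacent pair, including $u=v$, impose $u_1\prec v_3$. The services $v_1$ have selectivity 2 and the others have selectivity 1. Service $v_3$ has cost $2^{\deg v-k}$ and the others have cost $2^{-k}$.

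No selectivity is below 1, so $\mathcal G$ itself is an optimal plan. The load of $v_3$ is $2^t$, where $t$ counts the neighbors of $v$ that lie in a triangle with $v$. All other loads are at most 1. So the optimal cost exceeds 1 exactly when there is a triangle. □

By [22], a truly subcubic combinatorial algorithm for the optimal cost would therefore give one for Boolean matrix multiplication.

## 8. CONCLUSIONS

We have lowered the time needed to find an optimal plan over web services from $O(n^5)$ to $O(n^{3.53})$, or $n^{3.5+o(1)}$ using [21], with no new restriction on the query. The main step was to maintain a minimum-weight closed set under online arrivals with real weights. Several questions remain open.

- We do not know whether the exact bound is tight. Everything except Lemma 6.6 takes $n^{3+o(1)}$ time in total, so faster maintenance of reachability and heights would improve it directly.
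- On sparse precedence graphs, the exact problem still takes about $n^3$ time by [8], while Theorem 7.1 rules out only polynomially subquadratic time.
- A simple algorithm that beats $n^4$, without fast matrix multiplication or dynamic cut structures, would be of more practical use.
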